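# On the Number of Objectives in the Linear Vectorization of Set Optimization Problems with a Convex Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear vectorization scheme replaces a set-valued optimization problem by a multi-objective problem whose objectives are the minimal values of finitely many linear functionals over the image sets. We ask how many functionals are needed so that every weakly minimal solution with respect to the lower-type less relation is $\varepsilon$-weakly minimal for the replacement. We assume that the feasible set is a compact convex subset of $\mathbb R^n$, and that the objective map has a convex graph and compact values and is nonempty-valued and bounded near the feasible set. For $n=1$, two functionals give an exact replacement. For $n\ge2$, an exact replacement need not exist, even if arbitrary continuous convex objectives in the same variables are admitted. Our main result is that $O(\varepsilon^{-n+1/(n+1)}\log(1/\varepsilon))$ functionals always suffice, whatever the image dimension, while a single problem can require order $\varepsilon^{-(n-1+\gamma_n)}$, where $\gamma_n>0$ and $\gamma_n\to1$. Thus the worst-case exponent lies strictly between $n-1$ and $n$, and equals $n-o(1)$. For uniformly smooth and strongly convex minimal value functions and interior solutions, the worst-case order is exactly $\varepsilon^{-(n-1)/2}$.

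**Keywords:** set-valued optimization, vectorization, convex graph, multi-objective optimization, objective reduction

**Mathematics subject classifications (MSC 2020):** 49J53, 52A35, 90C25, 90C29

## 1 Introduction

In the set approach to set-valued optimization, feasible points are ranked by an order relation between their image sets, see [11]. Vectorization makes such problems accessible to multi-objective solvers. Its usefulness depends on how many objectives the replacement problem must have.

Eichfelder, Gerlach, Quintana and Rocktäschel [4] compare two schemes. The first, which we call the linear scheme, was introduced in [6] and discretizes a result of Jahn [10]. Each of its objectives is the minimal value of a linear functional over the image set. For bounded convex-valued maps into $\mathbb R^m$, a net of $O(\varepsilon^{-(m-1)})$ functionals gives accuracy $\varepsilon$, see [4, Theorem 3.3 and Remark 3.4]. The second scheme [5] treats $p$ points of the image set as additional variables. For convex problems in $n$ variables whose objective map has a convex graph, it is exact with $p=n+1$ under mild regularity assumptions.

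The abstract of [4] lists convex graphs among the classes for which both schemes are exact. What is proved there for the linear scheme is a pointwise statement: each solution is recovered by $n+1$ functionals that depend on that solution [4, Theorem 3.24]. This leaves open how large one set of functionals must be if it is to serve all solutions.

We first show that for $n\ge2$ no finite set need be exact. We then study the least number $N(\varepsilon)$ of functionals that gives accuracy $\varepsilon$, and the worst-case exponent $\alpha_n$ of its growth in $1/\varepsilon$. There are two natural guesses. Applying the pointwise statement on a net of the solution set suggests $\alpha_n=n$. If only a hypersurface bounding the solution set matters, as is the case for $n=1$, one expects $\alpha_n=n-1$. Both guesses are wrong. Under the hypotheses of [4, Theorem 3.24] and for compact feasible sets, we prove
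$$
n-1<\alpha_n\le n-\frac1{n+1}\qquad\text{and}\qquad \alpha_n\ge n-\frac{20}{\ln n}\qquad\text{for all } n\ge2 .
$$
The hypersurface heuristic is correct for uniformly smooth and strongly convex problems with interior solutions, where it leads to the sharp order $\varepsilon^{-(n-1)/2}$.

Our bounds also apply to objective reduction in convex multi-objective optimization. Earlier work there treats pointwise reduction to $n+1$ criteria [3, 16], the detection of redundant objectives [7, 14], and approximate reduction for finite sets of alternatives [1]. We are not aware of earlier bounds of the present type.

The proofs reduce the question to configurations of points and rays in which each ray avoids all other points. For lines, and without convex functions, this is the minimal distance problem of Cohen, Pohoata and Zakharov [2], see also [8, 13, 15]. Logunov and Zakharov [12] turned a small gain in that problem into a power gain by self-affine iteration, and we use the same principle. Their configurations do not supply the convex functions needed here, so our construction is different.

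Section 2 fixes the setting and provides two tools. Section 3 treats exactness, the upper bound, the lower bound and the strongly convex case, in this order. Section 4 lists what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\bar{\mathbb B}(x,r)$ for closed balls and $\bar{\mathbb B}$ for the closed unit ball. Constants in $O_n(\cdot)$, and positive constants $c_n$, depend only on $n$. For a cone $C$, the set of unit vectors of its dual cone is $C^\star_{\|\cdot\|}$.

**Assumption 1** *The set $\Omega\subseteq\mathbb R^n$ is nonempty, compact and convex, and $C\subseteq\mathbb R^m$ is a closed, convex, pointed and solid cone. The map $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a convex graph, satisfies $\Omega\subseteq\operatorname{int}(\operatorname{dom}(F))$, and is compact-valued and locally bounded at every point of $\Omega$.*

For $\ell\in C^\star_{\|\cdot\|}$ let $\phi^\ell(x):=\inf_{y\in F(x)}\ell^\top y$. By compactness there are $r,R>0$ with $\emptyset\ne F(x)\subseteq R\bar{\mathbb B}$ on $\Omega+r\bar{\mathbb B}$. On this set the functions $\phi^\ell$ are convex and bounded by $R$. Hence they have the common Lipschitz constant $2R/r$ on $\Omega$. They are also $R$-Lipschitz in $\ell$.

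**Definition 2.1** *Let Assumption 1 hold.*

*(i) A point $x\in\Omega$ is a weakly minimal solution of the set-valued problem if no $z\in\Omega$ satisfies $F(x)\subseteq F(z)+\operatorname{int}(C)$. The set of these points is denoted by $W$.*

*(ii) For a nonempty finite set $\mathcal L\subseteq C^\star_{\|\cdot\|}$ consider*
$$\min_{x\in\Omega}\ (\phi^\ell(x))_{\ell\in\mathcal L}.\tag{MOP$_{\mathcal L}$}$$
*For $\varepsilon\ge0$, the set $W_\varepsilon(\mathcal L)$ of its $\varepsilon$-weakly minimal solutions consists of all $x\in\Omega$ for which no $z\in\Omega$ satisfies $\phi^\ell(z)<\phi^\ell(x)-\varepsilon$ for all $\ell\in\mathcal L$. We put $W(\mathcal L):=W_0(\mathcal L)$.*

Separating a point from the open convex set $F(z)+\operatorname{int}(C)$ gives, for $x,z\in\Omega$,
$$F(x)\subseteq F(z)+\operatorname{int}(C)\iff \phi^\ell(z)<\phi^\ell(x)\ \text{ for all }\ell\in C^\star_{\|\cdot\|},\tag{2.1}$$
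cf. [6, Lemma 3.2]. Thus $W(\mathcal L)\subseteq W(\mathcal L')\subseteq W$ whenever $\mathcal L\subseteq\mathcal L'$. By the weighted sum theorem [9], $x\in W(\mathcal L)$ if and only if $x$ minimizes over $\Omega$ a convex combination of the functions $\phi^\ell$, $\ell\in\mathcal L$.

**Definition 2.2** *For $\varepsilon\ge0$ let*
$$N(\varepsilon):=\min\{|\mathcal L| : W\subseteq W_\varepsilon(\mathcal L)\},\qquad \min\emptyset:=\infty .$$
*Let $\alpha_n$ be the supremum of $\limsup_{\varepsilon\downarrow0}\ln N(\varepsilon)/\ln(1/\varepsilon)$ over all problems in $n$ variables that satisfy Assumption 1, with $m$ and $C$ arbitrary.*

The set $\mathcal L$ may be chosen with full knowledge of the problem. The condition $N(0)<\infty$ is the property (wFDVP) of [4, Definition 3.13].

We include a short proof of the known pointwise result, since we also need it for finite families of convex functions.

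**Proposition 2.3** *[4, Theorem 3.24] Let Assumption 1 hold. For every $x\in W$ there is a set $\mathcal L_x\subseteq C^\star_{\|\cdot\|}$ with $|\mathcal L_x|\le n+1$ and $x\in W(\mathcal L_x)$.*

*Proof.* For $i\in\mathbb N$, the compact convex sets $\{z\in\Omega:\phi^\ell(z)\le\phi^\ell(x)-1/i\}$, $\ell\in C^\star_{\|\cdot\|}$, have empty intersection by (2.1). By Helly's theorem the same holds for some $(n+1)$-tuple of directions. Let $\mathcal L_x$ consist of the entries of a cluster point of these tuples. A point $z\in\Omega$ with $\phi^\ell(z)<\phi^\ell(x)$ for all $\ell\in\mathcal L_x$ would belong to one of the empty intersections. □

The next lemma turns a parametric family of convex functions into a set-valued problem.

**Lemma 2.4** *Let $\Omega\subseteq\mathbb R^n$ be nonempty, compact and convex, let $U$ be a compact convex neighborhood of $\Omega$, and let $S\subseteq\mathbb R^k$ be a $k$-dimensional simplex. Let $g\colon U\times S\to\mathbb R$ be convex in $x$ and twice continuously differentiable in $t$, with $g$, $\nabla_tg$ and $\nabla_t^2g$ bounded. Then there are a map $F$ satisfying Assumption 1 with $m=k+1$ and $C=\mathbb R^m_+$, and a surjection $\ell\mapsto t(\ell)$ from $C^\star_{\|\cdot\|}$ onto $S$, such that*
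$$\phi^\ell(x)-\phi^\ell(z)=\|\ell\|_1\,\big(g(x,t(\ell))-g(z,t(\ell))\big)\quad\text{for all }x,z\in\Omega .\tag{2.2}$$

*Proof.* Choose $M$ so large that $q(x,t):=g(x,t)-M\|t\|^2$ is concave in $t$. Let $\beta(t)\in\mathbb R^m$ be the barycentric coordinates of $t$. The tangent affine function of $q(x,\cdot)$ at any point of $S$ has the form $t\mapsto\beta(t)^\top y$ with $y\in[-R,R]^m$, for one fixed $R$. Put
$$F(x):=\{y\in[-R,R]^m:\beta(t)^\top y\ge q(x,t)\text{ for all }t\in S\}$$
for $x\in U$, and $F(x):=\emptyset$ otherwise. The graph is convex, and the values are compact and uniformly bounded. The tangent functions show that $F(x)\neq\emptyset$ and $\min_{y\in F(x)}\beta(t)^\top y=q(x,t)$ for $x\in U$. Define $t(\ell)$ by $\beta(t(\ell))=\ell/\|\ell\|_1$. □

Note that $1\le\|\ell\|_1\le\sqrt m$ in (2.2).

## 3 Bounds on the Number of Objectives

Throughout this section let
$$\gamma_n:=\frac{\ln(1+n/100)}{\ln(2\cdot10^6\,n)} .$$
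Then $\gamma_n>0$ and $1-\gamma_n\le\ln(2\cdot10^8)/\ln n\le20/\ln n$ for $n\ge2$. Our main result follows from Theorems 3.4 and 3.8 below.

**Theorem 3.1** *For every $n\ge2$,*
$$n-1+\gamma_n\le\alpha_n\le n-\frac1{n+1}.$$
*In particular, $\alpha_n$ is not an integer, and $n-\alpha_n\to0$ as $n\to\infty$.*

### 3.1 Exact Vectorization

**Theorem 3.2** *(i) If Assumption 1 holds with $n=1$, then $N(0)\le2$.*

*(ii) For every $n\ge2$ there is a problem satisfying Assumption 1 with $C=\mathbb R^2_+$ such that $W$ is not the set of weakly minimal solutions of $\min_{x\in\Omega}(f_1(x),\dots,f_p(x))$ for any $p\in\mathbb N$ and any continuous convex $f_1,\dots,f_p\colon\Omega\to\mathbb R$. In particular, $N(0)=\infty$.*

*Proof.* (i) The pairs $(\ell,x)$ for which $x$ minimizes $\phi^\ell$ over $\Omega$ form a compact set. Let $a$ and $b$ be the smallest and largest $x$ that occur, with directions $\ell^a$ and $\ell^b$. If $x>b$, convexity gives $\phi^\ell(b)<\phi^\ell(x)$ for every $\ell$. The case $x<a$ is symmetric, so $W\subseteq[a,b]$. Since $\phi^{\ell^a}$ is nondecreasing to the right of $a$ and $\phi^{\ell^b}$ is nonincreasing to the left of $b$, we have $[a,b]\subseteq W(\{\ell^a,\ell^b\})$.

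(ii) It suffices to treat $n=2$, as further variables can be fixed at zero. Apply Lemma 2.4 with $\Omega=\{x:0\le x_1\le x_2\le1\}$, $S=[0,1]$ and
$$g(x,t)=(x_1-tx_2)^2+b(t)x_2,\qquad b(t)=t^6\sin^2(\pi/t),\quad b(0)=0 .$$
The zero set $\mathcal T$ of $b$ is countably infinite. For $t\in\mathcal T$ put $x^t:=(t,1)$. The segment $[0,x^t]$ consists of minimizers of $g(\cdot,t)$ over $\Omega$. A point $x\in\Omega$ outside these segments satisfies $g(x,t)>0=g(0,t)$ for all $t\in S$. Hence $W=\bigcup_{t\in\mathcal T}[0,x^t]$. Since $\mathcal T$ is countable, every convex subset of $W$ lies in one of these segments.

Suppose that $f=(f_1,\dots,f_p)$ has the solution set $W$, and normalize $f(0)=0$. For a vector $\lambda$ of convex weights, let $X(\lambda)$ be the set of minimizers of $\lambda^\top f$. It is a nonempty convex subset of $W$. For each $t\in\mathcal T$ choose $\lambda^t$ with $x^t\in X(\lambda^t)$.

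First consider those $t$ with $f(x^t)\ge0$. Since $(\lambda^t)^\top f(x^t)\le0$, we have $f_i(x^t)=0$ for all $i$ in the support of $\lambda^t$. If two such values $t\ne t'$ had the same support, then $X(\lambda^t)$ would contain both $x^t$ and $x^{t'}$, which is impossible. So there are at most $2^p$ such values.

Now let $f_i(x^t)<0$ for some $i$. With the unit vector $e^i$, define
$$K(r):=X\big((1-r)\lambda^t+re^i\big)\cap\{x:f_i(x)\le f_i(x^t)\},\qquad r\in[0,1].$$
We have $x^t\in K(0)$. For $r>0$ every minimizer satisfies the additional inequality, because $x^t$ minimizes $(\lambda^t)^\top f$. Thus the sets $K(r)$ are nonempty convex subsets of $W\setminus\{0\}$, and $K$ has a compact graph. The ratio $x_1/x_2$ is constant on each $K(r)$, and its value is a continuous function of $r$ with range in $\mathcal T$. It is therefore constantly $t$. As $K(1)=X(e^i)$, the index $i$ determines $t$. Altogether $|\mathcal T|\le2^p+p$, a contradiction. □

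The linear scheme already fails for polynomial $g$. If $b$ is replaced by zero, then $W=\Omega$, whereas $W(\mathcal L)$ is a union of $|\mathcal L|$ segments.

### 3.2 An Upper Bound Independent of the Image Space

The following packing estimate is the source of the gain over the exponent $n$.

**Lemma 3.3** *Let $n\ge2$ and $0<\delta\le1$. Let $x^1,\dots,x^P$ lie in a subset of $\mathbb R^n$ of diameter at most one, and let $\mathcal R_j=\{x^j+\lambda v^j:\lambda\ge0\}$ with $\|v^j\|=1$. Let $\psi_k\colon\mathbb R^n\to\mathbb R$ be convex $1$-Lipschitz functions with $\psi_k(x^k)=0$ and*
$$\psi_k(q)\ge\psi_k(x^j)>\delta\qquad\text{for all }j\ne k\text{ and }q\in\mathcal R_j .$$
*Then $P=O_n(\delta^{-n+1/(n+1)})$.*

*Proof.* The assumptions give
$$\psi_k(x^j)\le\operatorname{dist}(x^k,\mathcal R_j)\quad\text{for all }j,k.\tag{3.1}$$
Put $K:=\delta^{-1/(n+1)}$. Call $x^k$ *screened* if there are $j$ and $r\ge K\delta$ with
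$$\operatorname{dist}(x^k,\mathcal R_j)\le r\quad\text{and}\quad\|x^j-x^k\|\ge Kr .$$

*Screened points.* Fix such $k$, $j$ and $r$, and note that $r\le1$. Let $x^i\in\bar{\mathbb B}(x^k,3r)$. By (3.1) we have $\psi_i(x^j)\le4r$, hence $\psi_i(x^i+x^j-x^k)\le7r$. Let $b$ be the vector of length $K\delta/14$ in the direction $x^j-x^k$. Since $\|b\|/\|x^j-x^k\|\le\delta/(14r)\le1$, convexity gives $\psi_i\le\delta/2$ on $x^i+[0,b]$. Consequently, $x^i+[0,b]+\frac\delta2\bar{\mathbb B}$ contains no other point of the configuration.

The vector $b$ does not depend on $i$. Therefore the sets
$$x^i+[0,b]+\tfrac\delta4\bar{\mathbb B},\qquad x^i\in\bar{\mathbb B}(x^k,3r),$$
are pairwise disjoint. They have volume at least $c_nK\delta^n$ and lie in $\bar{\mathbb B}(x^k,4r)$. So $\bar{\mathbb B}(x^k,3r)$ contains $O_n(r^n\delta^{-n}/K)$ points.

Assign one ball $\bar{\mathbb B}(x^k,r)$ to each screened point. By the Vitali covering lemma there is a disjoint subfamily whose threefold enlargements cover all screened points. Its radii satisfy $\sum r^n\le2^n$. Hence there are $O_n(\delta^{-n}/K)$ screened points.

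*Unscreened points.* Partition the unit sphere into $O_n(K^{n-1})$ classes of diameter at most $1/(2K)$. For each class fix a member $u$, and partition the projection of the configuration onto $u^\perp$ into $O_n(\delta^{-(n-1)})$ cells of diameter at most $\delta/2$. Group the unscreened points $x^j$ by the class of $v^j$ and by the cell of their projection.

Let $x^j\neq x^k$ belong to one group, ordered so that $\lambda:=u^\top(x^k-x^j)\ge0$. By (3.1),
$$\delta<\operatorname{dist}(x^k,\mathcal R_j)\le\frac\delta2+\frac\lambda{2K}.$$
Thus $\lambda>K\delta$ and $\operatorname{dist}(x^k,\mathcal R_j)\le\lambda/K$. If $\lambda\ge K^2\delta$, then $x^k$ would be screened with $r=\lambda/K$. So $K\delta<\lambda<K^2\delta$, and each group has at most $K+1$ points. The number of unscreened points is therefore $O_n(K^n\delta^{-(n-1)})=O_n(\delta^{-n}/K)$. □

**Theorem 3.4** *Let Assumption 1 hold with $n\ge2$. Let $\Lambda>0$ be a common Lipschitz constant of the functions $\phi^\ell$ on $\Omega$, and let $D>0$ bound the diameter of $\Omega$. For $0<\varepsilon\le\Lambda D/2$,*
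$$N(\varepsilon)=O_n\!\left(\Big(\frac{\Lambda D}{\varepsilon}\Big)^{n-\frac1{n+1}}\ln\frac{\Lambda D}{\varepsilon}\right).$$

*Proof.* Rescale so that $\Lambda=D=1$, and put $\delta:=\varepsilon/3$. For $x\in W$, Proposition 2.3 provides a convex combination of the $\phi^\ell$, $\ell\in\mathcal L_x$, that is minimized at $x$. Subtract its minimal value and call the result $\psi_x$. The formula $q\mapsto\min_{z\in\Omega}(\psi_x(z)+\|q-z\|)$ extends $\psi_x$ to a nonnegative convex $1$-Lipschitz function on $\mathbb R^n$.

Choose $\delta$-nets $X\subseteq W$ and $Z\subseteq\Omega$ of these two sets with at most $(3/\delta)^n$ points each, and let $V:=X\times Z$. We say that $(x,z)\in V$ *blocks* $(x',z')\in V$ if
$$\psi_x(x')-\psi_x(z')\le\delta .$$
Every pair blocks itself. Join two distinct pairs by an edge if one of them blocks the other.

Consider an independent set $\{(x^j,z^j)\}$ of this graph with at least two elements. For $j\ne k$ we have $\psi_{x^k}(x^j)>\psi_{x^k}(z^j)+\delta\ge\delta$. By convexity, $\psi_{x^k}$ is nondecreasing on the ray from $x^j$ in the direction $x^j-z^j\ne0$. By Lemma 3.3, all independent sets have at most $P=O_n(\delta^{-n+1/(n+1)})$ elements.

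We now use a standard greedy argument. Let $\emptyset\neq V'\subseteq V$, and let $\Delta$ be the largest number of elements of $V'$ blocked by one element of $V'$. Every nonempty $V''\subseteq V'$ spans at most $(\Delta-1)|V''|$ edges, so it contains a vertex with at most $2\Delta-2$ neighbors in $V''$. Repeatedly selecting such a vertex and deleting it with its neighbors gives an independent set of size at least $|V'|/(2\Delta)$. Hence $\Delta\ge|V'|/(2P)$. Applying this repeatedly to the pairs not yet blocked, we find at most $2P\ln|V|+1$ pairs that together block all of $V$.

Let $\mathcal L$ be the union of the sets $\mathcal L_x$ over the first components $x$ of these pairs. Its size is as claimed. Given $\bar x\in W$ and $z\in\Omega$, choose $(x',z')\in V$ with $\|x'-\bar x\|\le\delta$ and $\|z'-z\|\le\delta$. For one of the selected $x$ we obtain $\psi_x(\bar x)-\psi_x(z)\le3\delta=\varepsilon$. Then $\phi^\ell(z)\ge\phi^\ell(\bar x)-\varepsilon$ for some $\ell\in\mathcal L_x$. Thus $\bar x\in W_\varepsilon(\mathcal L)$. □

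### 3.3 A Self-affine Lower Bound

We construct many convex functions, each with a minimizer at which all the others can be decreased simultaneously.

Let $s:=n-1\ge1$, write points as $(y,h)\in\mathbb R^s\times\mathbb R$, and put $Q:=[-1,1]^s\times[0,1]$. It helps to regard $h$ as time. At time zero, small boxes nearly fill $\mathbb R^s$, and they move away from the hyperplanes $y_j\in2\mathbb Z$. The vacated slabs are refilled $s$ times, and each refill adds a fixed fraction of the original volume. The pattern is then repeated inside every box.

In this subsection, Lipschitz constants and diameters refer to the maximum norm $\|\cdot\|_\infty$. Set
$$d:=\frac1{12(s+2)},\qquad\tau:=\frac d{100},\qquad w:=\frac\tau{10},\qquad\rho:=\frac w{100}.$$
A *letter* is a pair $a=(c,i)$ with $c\in w(2\mathbb Z+1)^s$ and $i\in\{0,\dots,s+1\}$ such that

- $\operatorname{dist}(c_j,\mathbb Z)>\tau$ for all $j$, and
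- if $i\ge1$, then $\operatorname{dist}(c_j,2\mathbb Z)<d$ for at least one $j$.

Its height is $h_a:=12di$. Its velocity $v_a\in\mathbb R^s$ has $j$-th component $1/5$ if $\lfloor c_j\rfloor$ is even, and $-1/5$ otherwise. Define
$$A_a(y,h):=(c+wy+\tau hv_a,\ h_a+\tau h),\qquad Q_a:=A_a(Q).$$
Every $(y,h)\in Q_a$ satisfies
$$\|y-c\|_\infty\le0.3\,\tau,\qquad 0\le h-h_a\le\tau,\qquad 0\le h\le1 .\tag{3.2}$$
In particular, $y_j$ and $c_j$ lie in the same component of $\mathbb R\setminus\mathbb Z$. The letter is *terminal* if $i=s+1$. It is *central* if $\|c\|_\infty<1$, and then $Q_a\subseteq Q$.

For $\zeta\in2\mathbb Z^s$ let $T_\zeta(y,h):=(y+\zeta,h)$. Then $T_\zeta A_a$ is the map of the letter $(c+\zeta,i)$, which has the same velocity as $a$. Two letters $a,b$ are *aligned* if they have the same height and velocity. In this case $A_a^{-1}A_b=T_\zeta$ for some $\zeta\in2\mathbb Z^s$. Together with (3.2), this shows that boxes of distinct letters have disjoint interiors.

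Let $\mu w^{-s}$ be the number of central nonterminal letters. Since $1$, $d$ and $\tau$ are even multiples of $w$,
$$\mu=(1-2\tau)^s+s\big[(1-2\tau)^s-(1-d-\tau)^s\big].$$
Bernoulli's inequality, the mean value theorem and $1/36\le sd\le1/12$ give
$$\mu\ge1-2s\tau+s^2(d-\tau)\big(1-s(d+\tau)\big)\ge1+sd\,(0.9s-0.02)\ge1+\frac n{100}.$$
As $1/\rho=1.2\cdot10^6(n+1)\le2\cdot10^6n$, we obtain
$$\mu\ge\rho^{-\gamma_n}.\tag{3.3}$$

**Lemma 3.5** *For every central letter $a$ there is a convex function $G_a\colon\mathbb R^n\to[0,\infty)$ with Lipschitz constant $2.8$ that vanishes on $Q_a$ and has the following properties for every letter $b$ and every $z\in Q_b$.*

*(i) If $G_a(z)=0$, then $a$ and $b$ are aligned.*

*(ii) If $G_a(z)>0$ and $\|v-v_b\|_\infty\le1/40$, then $G_a(z+r(v,1))\ge G_a(z)+\frac3{40}r$ for all $r\ge0$.*

*Proof.* Let $a=(c,i)$. If $i\ge1$, fix $j$ with $|c_j|<d$. Put
$$E(y,h):=2\Big(\|y-c\|_\infty+\tfrac25(h-h_a)-\tau\Big),\qquad E'(y,h):=|y_j|-\tfrac1{10}(h-h_a)-d-\tau,$$
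and $G_a:=\max\{0,E,E'\}$, where $E'$ is omitted if $i=0$. This function is convex, has Lipschitz constant $2.8$, and vanishes on $Q_a$ by (3.2). Write $z=(y,h)$.

(i) If $h_b>h_a$, then $E(z)\ge2(4.8d-\tau)>0$. If $h_b<h_a$, then $i\ge1$ and $E'(z)\ge(12d-\tau)/10-d-\tau>0$. If $h_b=h_a$ and $v_b\ne v_a$, then in some coordinate an integer separates $y$ from $c$. In this case $\|y-c\|_\infty>\tau$, and so $E(z)>0$.

(ii) It suffices to prove the estimate for one function that attains the maximum at $z$. Since $\|v\|_\infty\le1/4$, the function $E$ increases by at least $2r(\frac25-\frac14)\ge\frac3{40}r$. It remains to treat the case $E'(z)>E(z)$. From
$$E(z)-E'(z)\ge|y_j|-d-\tau+0.9\,(h-h_a)\ge|y_j|-0.93$$
we get $|y_j|<1$. Hence the $j$-th component of $v_b$ is $\operatorname{sign}(y_j)/5$, and $E'$ increases by at least $r(\frac15-\frac1{40}-\frac1{10})=\frac3{40}r$. □

Fix a central terminal letter $*$. A *word* is a string $\omega=a_1\dots a_L*$ with $L\ge0$ and central nonterminal letters $a_1,\dots,a_L$. Its length is $|\omega|=L+1$. For strings of central letters define recursively
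$$A_{a\omega}:=A_aA_\omega,\qquad v_{a\omega}:=v_a+\tfrac1{10}v_\omega,\qquad\Psi_{a\omega}:=G_a+\rho\,\Psi_\omega\circ A_a^{-1},$$
starting from the identity, $0$ and $0$ for the empty string. By induction, $\|v_\omega\|_\infty\le1/4$ and
$$A_\omega(\xi,1)-A_\omega(\xi,0)=\tau^{|\omega|}(v_\omega,1)\quad\text{for all }\xi\in\mathbb R^s.\tag{3.4}$$
The map $A_a$ has Lipschitz constant $\tau$, and $A_a^{-1}$ has Lipschitz constant $1.2/w$. So passing from $\Psi$ to $\rho\,\Psi\circ A_a^{-1}$ multiplies a Lipschitz constant by $0.012$. It follows by induction that $\Psi_\omega$ is convex, nonnegative and $3$-Lipschitz, and that it vanishes on $A_\omega(Q)\subseteq Q$.

**Lemma 3.6** *Let $\omega,\omega'$ be words, $\zeta\in2\mathbb Z^s$ and $\xi\in[-1,1]^s$. Put $p:=T_\zeta A_{\omega'}(\xi,1)$ and $z:=T_\zeta A_{\omega'}(\xi,0)$. Then one of the following holds:*

*(a) $\Psi_\omega(p)-\Psi_\omega(z)\ge\rho^{|\omega'|}/30$;*

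*(b) $\Psi_\omega(p)\ge\Psi_\omega(z)$, and $A_\omega^{-1}T_\zeta A_{\omega'}=T_{\zeta'}$ for some $\zeta'\in2\mathbb Z^s$.*

*Proof.* We use induction on $|\omega|$. Write $\omega=a\sigma$ and $\omega'=a'\sigma'$, and let $b$ be the letter with $A_b=T_\zeta A_{a'}$. Then $z\in Q_b$ and $\|v_{\omega'}-v_b\|_\infty\le1/40$.

Suppose $G_a(z)>0$. The function $\rho\,\Psi_\sigma\circ A_a^{-1}$ has Lipschitz constant $0.036$. By (3.4) and Lemma 3.5 (ii),
$$\Psi_\omega(p)-\Psi_\omega(z)\ge(0.075-0.036)\,\tau^{|\omega'|}\ge\rho^{|\omega'|}/30 .$$

Suppose $G_a(z)=0$. Then $a$ and $b$ are aligned, so $A_a^{-1}A_b=T_{\tilde\zeta}$ with $\tilde\zeta\in2\mathbb Z^s$. Since $G_a(p)\ge0$,
$$\Psi_\omega(p)-\Psi_\omega(z)\ge\rho\,\Big(\Psi_\sigma\big(T_{\tilde\zeta}A_{\sigma'}(\xi,1)\big)-\Psi_\sigma\big(T_{\tilde\zeta}A_{\sigma'}(\xi,0)\big)\Big).$$
Moreover, $A_\omega^{-1}T_\zeta A_{\omega'}=A_\sigma^{-1}T_{\tilde\zeta}A_{\sigma'}$. The letters $a$ and $a'$ have the same height. If both are terminal, then $\sigma$ and $\sigma'$ are empty and (b) holds. Otherwise $\sigma$ and $\sigma'$ are words, and the induction hypothesis applies. □

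A *node of level $L$* is a pair $\nu=(\omega,\xi)$ consisting of a word of length $L+1$ and a point $\xi\in100^{-L}\mathbb Z^s\cap[0,1)^s$. We define
$$p_\nu=(y_\nu,h_\nu):=A_\omega(\xi,1),\qquad z_\nu:=A_\omega(\xi,0),$$
$$H_\nu(y,h):=\max\{0,\ \|y-y_\nu\|_\infty+h-h_\nu\},\qquad g_\nu:=\Psi_\omega+H_\nu .$$
The function $g_\nu$ is convex, nonnegative and $5$-Lipschitz, and $g_\nu(p_\nu)=0$.

**Lemma 3.7** *If $\nu\ne\nu'$ are nodes and $\nu'$ has level $L$, then*
$$g_\nu(p_{\nu'})-g_\nu(z_{\nu'})\ge\rho^{L+1}/30 .$$

*Proof.* Let $\nu=(\omega,\xi)$ and $\nu'=(\omega',\xi')$. By (3.4), the second entry of the maximum defining $H_\nu$ increases by at least $\frac34\tau^{L+1}$ from $z_{\nu'}$ to $p_{\nu'}$. Hence
$$H_\nu(p_{\nu'})-H_\nu(z_{\nu'})\ge\min\{H_\nu(p_{\nu'}),\tfrac34\tau^{L+1}\}\ge0 .\tag{3.5}$$
Apply Lemma 3.6 with $\zeta=0$ and the point $\xi'$. In case (a) we are done. In case (b) we have $A_{\omega'}=A_\omega T_{\zeta'}$. Then $|\omega|=|\omega'|$ by (3.4), the points $p_\nu$ and $p_{\nu'}$ have the same height, and
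$$H_\nu(p_{\nu'})=w^{L+1}\|\xi'+\zeta'-\xi\|_\infty .$$
If $\zeta'\ne0$, this norm is at least one. If $\zeta'=0$, then $A_\omega=A_{\omega'}$. Because boxes of distinct letters have disjoint interiors, the two words then agree letter by letter. So $\xi\ne\xi'$, and the norm is at least $100^{-L}$. In both cases $H_\nu(p_{\nu'})\ge\rho^{L+1}$, and (3.5) completes the proof. □

It remains to realize the functions of all levels in one problem with a finite-dimensional image space.

**Theorem 3.8** *For every $n\ge2$ there is a problem satisfying Assumption 1, with $m=O(n\log n)$ and $C=\mathbb R^m_+$, such that*
$$N(\varepsilon)\ge c_n\,\varepsilon^{-(n-1+\gamma_n)}$$
*for all sufficiently small $\varepsilon>0$.*

*Proof.* We arrange the nodes in a tree whose root $o$ is the node of level zero. The parent $\nu^-$ of a node $\nu=(a_1\dots a_{L+1}*,\xi)$ is obtained by deleting $a_{L+1}$ and rounding $\xi$ down to $100^{-L}\mathbb Z^s$. Every node has $M:=100^s\mu w^{-s}=\mu\rho^{-s}$ children.

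Let $U:=[-2,2]^n$ and $\sigma:=a_1\dots a_L$. The first summands of $g_\nu$ and $g_{\nu^-}$ differ by
$$\rho^L\,\Psi_{a_{L+1}*}\circ A_\sigma^{-1}-\rho^L\,\Psi_*\circ A_\sigma^{-1}.$$
Both terms are nonnegative, vanish somewhere in $Q$, and have Lipschitz constant $3\cdot0.012^L$. Further, $p_\nu$ and $p_{\nu^-}$ lie in $A_\sigma(Q)$, which has diameter at most $2\tau^L$. Therefore
$$\sup_U|g_\nu-g_{\nu^-}|\le9\cdot0.012^L+4\tau^L\le13\cdot80^{-L}.\tag{3.6}$$

Let $k:=\lceil\log_2M\rceil=O(n\log n)$. We assign points $t_\nu\in[-1,1]^k$ to the nodes. Put $t_o:=0$, and give the children of a node $\nu$ of level $L$ distinct points of $t_\nu+\frac12 8^{-L}\{-1,1\}^k$. Take a smooth function $\chi\colon\mathbb R^k\to[0,1]$ that equals one on $[-1,1]^k$ and is supported in $[-2,2]^k$. For $\nu$ of level $L$ set $\chi_\nu(t):=\chi(8^L(t-t_\nu))$. The supports belonging to the children of $\nu$ are pairwise disjoint, lie in $\{\chi_\nu=1\}$, and do not contain $t_\nu$. Define
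$$g(x,t):=g_o(x)+\sum_{\nu\ne o}\chi_\nu(t)\big(g_\nu(x)-g_{\nu^-}(x)\big),\qquad x\in U,\ t\in\mathbb R^k .$$
The supports on each level are disjoint. By (3.6), the contribution of level $L$ and its $t$-derivatives up to order two are $O_n((64/80)^L)$. Thus $g$ is twice continuously differentiable in $t$, with the bounds required in Lemma 2.4.

For fixed $t$, the root and the nodes with $\chi_\nu(t)\ne0$ form a path, along which the sum telescopes. If the path is finite, $g(\cdot,t)$ is a convex combination of at most two functions $g_\nu$. If it is infinite, $g(\cdot,t)$ is the limit of the $g_\nu$ along the path. In either case $g(\cdot,t)$ is convex, and by Lemma 3.7 all but at most two nodes $\nu$ of any given level $L$ satisfy
$$g(p_\nu,t)-g(z_\nu,t)\ge\rho^{L+1}/30 .\tag{3.7}$$

Apply Lemma 2.4 with $\Omega=Q$ and a simplex $S\supseteq[-1,1]^k$. Since $p_\nu$ minimizes $g(\cdot,t_\nu)=g_\nu$, every $p_\nu$ belongs to $W$.

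For $0<\varepsilon<\rho/30$ choose $L\ge0$ with $\rho^{L+2}/30\le\varepsilon<\rho^{L+1}/30$. If $|\mathcal L|<M^L/2$, then some node $\nu$ of level $L$ satisfies (3.7) for all $t=t(\ell)$, $\ell\in\mathcal L$. By (2.2), $p_\nu\notin W_\varepsilon(\mathcal L)$. With (3.3) we conclude that
$$N(\varepsilon)\ge\tfrac12M^L\ge\tfrac12\rho^{-L(n-1+\gamma_n)}\ge\tfrac12\Big(\frac{\rho^2}{30\,\varepsilon}\Big)^{n-1+\gamma_n}.\qquad\square$$

**Remark 3.9** The proofs of Proposition 2.3 and Theorem 3.4 apply unchanged to any finite family of convex $\Lambda$-Lipschitz objectives on $\Omega$. However large the family is, a subfamily of the size given in Theorem 3.4 keeps every weakly minimal solution $\varepsilon$-weakly minimal. Conversely, by Lemma 3.7, none of the $M^L$ piecewise linear objectives $g_\nu$ of level $L$ can be dropped if $\varepsilon<\rho^{L+1}/30$. Hence the bounds of Theorem 3.1 also hold for the worst-case exponent of objective reduction in convex Lipschitz multi-objective optimization.

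### 3.4 Smooth and Strongly Convex Problems

**Assumption 2** *In addition to Assumption 1, $W\subseteq\operatorname{int}(\Omega)$, and there are $0<\kappa_1\le\kappa_2$ such that each $\phi^\ell$ agrees on $\Omega$ with a $\kappa_1$-strongly convex function on $\mathbb R^n$ whose gradient is $\kappa_2$-Lipschitz.*

**Theorem 3.10** *Let $n\ge2$.*

*(i) Under Assumption 2, $N(\varepsilon)\le c\,\varepsilon^{-(n-1)/2}$ for $0<\varepsilon\le1$, where $c$ depends only on $n$, $\kappa_1$, $\kappa_2$ and the diameter $D$ of $\Omega$.*

*(ii) There is a ball $\Omega$ such that for every sufficiently small $\varepsilon>0$ some problem on $\Omega$ satisfies Assumption 2 with $m=n$, $\kappa_1=1$ and $\kappa_2=3\sqrt n$, and has $N(\varepsilon)\ge c_n\varepsilon^{-(n-1)/2}$.*

*Proof.* (i) We identify each $\phi^\ell$ with its extension and put $\kappa:=\sqrt{\kappa_2/\kappa_1}$. A point $x'\in W(\mathcal L)$ is interior to $\Omega$. It therefore minimizes over $\mathbb R^n$ a convex combination $\psi$ of the $\phi^\ell$, $\ell\in\mathcal L$, and
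$$\tfrac{\kappa_1}2\|q-x'\|^2\le\psi(q)-\psi(x')\le\tfrac{\kappa_2}2\|q-x'\|^2\quad\text{for all }q\in\mathbb R^n.\tag{3.8}$$
Hence $W\subseteq W(\mathcal L)+\delta\bar{\mathbb B}$ implies $W\subseteq W_\varepsilon(\mathcal L)$ as soon as $\kappa_2\delta^2\le2\varepsilon$.

Suppose that $W\subseteq W(\mathcal L)+2\delta\bar{\mathbb B}$ with $\delta\le D$. Let $X$ be a maximal subset of $W\setminus W(\mathcal L)$ with mutual distances greater than $\delta$. For $x\in X$ choose $z\in\Omega$ that strictly improves all objectives in $\mathcal L$, and put $v^x:=(x-z)/\|x-z\|$. These objectives are nondecreasing on the ray from $x$ in the direction $v^x$.

Let $x,\tilde x\in X$ and $q=x+\lambda v^x$ with $\lambda\ge0$. Choose $x'\in W(\mathcal L)$ within distance $2\delta$ of $\tilde x$. Its function $\psi$ satisfies $\psi(x)\le\psi(q)$, so (3.8) gives $\|x-x'\|\le\kappa\|q-x'\|$. It follows that
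$$\lambda\le(1+\kappa)\big(\|q-\tilde x\|+2\delta\big).$$

Group the points of $X$ as in the second part of the proof of Lemma 3.3, now with direction classes of diameter at most $1/(2+2\kappa)$ and cells of diameter at most $\delta$. If $x$ and $\tilde x$ are in one group and $\lambda=u^\top(\tilde x-x)\ge0$, then $\|q-\tilde x\|\le\delta+\lambda/(2+2\kappa)$. Thus $\lambda\le6(1+\kappa)\delta$. Each group therefore has a bounded number of points, and $|X|=O((D/\delta)^{n-1})$ with a constant depending on $n$ and $\kappa$.

Adding the sets $\mathcal L_x$, $x\in X$, to $\mathcal L$ gives a set $\mathcal L'$ with $W\subseteq W(\mathcal L')+\delta\bar{\mathbb B}$. Start with one direction and $2\delta=D$, and halve $\delta$ until $\kappa_2\delta^2\le2\varepsilon$. Summing the geometric series proves (i).

(ii) Let $\chi$ be a smooth function on $\mathbb R^n\times\mathbb R^{n-1}$ that equals one on $\frac12\bar{\mathbb B}$ and is supported in the open unit ball. Let $\delta:=\sqrt{2\varepsilon}$, let $R>2$ be a constant, and let $Y:=2R\delta\,\mathbb Z^{n-1}\cap[0,1]^{n-1}$. Define
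$$g(x,t):=\|x-(t,0)\|^2-2\delta x_n\sum_{y\in Y}\chi\Big(\frac{x-(y,0)}{R\delta},\frac{t-y}{R\delta}\Big).$$
The summands have disjoint supports, and the second derivatives of the subtracted term are $O_n(1/R)$. Fix $R$, depending only on $n$, such that all eigenvalues of $\nabla_x^2g$ lie in $[1,3]$.

Fix a simplex $S\supseteq[0,1]^{n-1}$, and let $R\delta\le1$. If $\Omega$ is a sufficiently large fixed ball around the origin, then $g(x,t)>g(0,t)$ for all boundary points $x$ and all $t\in S$. Lemma 2.4 thus gives a problem satisfying Assumption 2 with the stated constants.

For $y\in Y$, the gradient of $g(\cdot,y)$ vanishes at $(y,\delta)$, so $(y,\delta)\in W$. Moreover,
$$g((y,\delta),t)-g((y,0),t)=\delta^2>\varepsilon\quad\text{whenever }\|t-y\|\ge R\delta .$$
Each $t$ is closer than $R\delta$ to at most one $y\in Y$. Hence $N(\varepsilon)\ge|Y|\ge(2R\delta)^{-(n-1)}$. □

## 4 Conclusions

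Under Assumption 1 and for $n\ge2$, the two schemes compared in [4] behave very differently. The scheme of [5] is exact with $n+1$ additional image points. In the original variables, no finite family of continuous convex objectives need be exact. The number of linear functionals required for accuracy $\varepsilon$ can be bounded independently of the image space, and its worst-case exponent lies strictly between $n-1$ and $n$.

We have not determined $\alpha_n$ for any $n\ge2$, and we have not optimized the constants in $\gamma_n$. In particular, the order of $n-\alpha_n$ remains open between $1/n$ and $1/\log n$. Since Theorem 3.8 uses an image dimension of order $n\log n$, the best exponent for a prescribed small $m$ is also open.
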